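# The Oracle Complexity of Gate Sizing by Black-Box Resource Sharing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Daboul, Hähnle, Held and Schorr solve continuous gate sizing by resource sharing, with one resource for power and one per timing path. For $m$ resources, accuracy $\epsilon$ and a fixed technology, their feasibility test calls a sizing oracle $\mathcal O(\epsilon^{-2}\log m)$ times. We determine how far this can be improved for RC delays by algorithms that access the resources only through the oracle. With an exact oracle, $\lceil\ln m/\ln(1+\epsilon)\rceil$ calls suffice. For every $\delta>0$, any such algorithm, even a randomized one, needs $(1-\delta)\ln m/\ln(1+\epsilon)$ calls once $m$ exceeds a suitable power of $2/\epsilon$. The hard instances are netlists with sizable multi-input registers and a size range that depends only on $\delta$.**

**For combinational netlists with bounded fan-in, fan-out, sizes and edge delays, we prove that $\Omega(\epsilon^{-1/2}\log m)$ calls are needed, for small $\epsilon$ and large $m$, by every rule that gives equal weights to paths with equal delay histories.**

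***Index Terms*—Gate sizing, resource sharing, Lagrangian relaxation, lower bounds, oracle complexity**

## I. Introduction

Under RC delays, continuous gate sizing is a geometric program [6]. Large instances are usually solved by decomposition: an outer loop assigns weights to the constraints, and a sizing oracle minimizes the weighted sum of power and delays [3]. The number of oracle calls largely determines the running time.

Daboul et al. [5] bounded this number by treating each timing path as a resource in a min-max resource sharing problem [11]. The exponentially many path weights can be handled implicitly [7]. With $m$ resources, their feasibility test makes $\mathcal O(\rho\hat U\epsilon^{-2}\log m)$ calls [5, Lemmas 4 and 5], where $\rho$ is the width and $\hat U$ is the ratio of largest to smallest power. Here $\log m$ can be linear in the size of the netlist. We ask whether better step sizes, acceleration, or any other way of choosing weights from the oracle's answers can reduce either factor.

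The known lower bounds do not decide this. Klein and Young [8] proved an $\Omega(\rho\epsilon^{-2}\log m)$ bound for random packing problems in a range of parameters, and Blankenburg [2] derived a bound for resource sharing from it. As Section III shows, such a bound cannot hold for RC delays. Closest in spirit is the recent theorem of Aguirre and Ostrovskii [1] that deterministic first-order methods need $\Omega(1/\epsilon)$ steps on convex functions that are smooth relative to the entropy. Their bound has no logarithmic factor, and their functions are not derived from circuits.

We obtain the following results for algorithms that see the resources only through the oracle. All lower bounds assume that $m$ is at least a suitable power of $2/\epsilon$.

- Our main result is a lower bound of $(1-\delta)\ln m/\ln(1+\epsilon)$ calls for all randomized algorithms on RC netlists with sizable multi-input registers. The size range and width depend only on $\delta$ (Theorem 9).
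- This is tight, including the leading constant (Theorem 1). With a constant step size, the exponential weights of [5] come within a factor $\mathcal O(\rho)$ (Theorem 2).
- For symmetric algorithms, which include that of [5] with any step sizes, and small $\epsilon$, the bound $\Omega(\epsilon^{-1}\log m)$ already holds with fan-in and fan-out three and sizes in $[1,2]$ (Theorem 12).
- On combinational netlists in which all technology constants of [5] are bounded, symmetric algorithms need $\Omega(\epsilon^{-1/2}\log m)$ calls for small $\epsilon$. For arbitrary randomized algorithms we lose a factor $\log(\epsilon^{-1}\log m)$ (Theorem 11).

These bounds concern oracle calls. They do not restrict interior point methods, or multiplier updates that exploit the timing graph.

Revealing an instance one coordinate at a time is a classical technique [12], as is hiding the coordinates at random [13]. Geometrically growing classes of indistinguishable objects appear in lower bounds for distributed algorithms [9]. Our contribution is a circuit in which two obstacles multiply: a size increase must travel through $\Theta(1/\epsilon)$ layers, and each layer holds it up for $\Theta(\log m)$ calls.

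Section II defines the model, and Section III gives the upper bounds. Section IV proves the main result. Section V treats netlists of bounded degree.

## II. Problem formulation

### A. Netlists and Resources

The vector $x$ of gate sizes ranges over a box $X$. A gate is *fixed* if it has only one admissible size, and *sizable* otherwise. Primary inputs and outputs count as fixed gates. A *register* is a gate at which incoming timing paths end and outgoing ones start. A netlist without registers is *combinational*.

In our constructions, an edge $e$ from a gate $g$ to one of its successors $\Gamma^+(g)$ has delay

$$delay_e(x)=\kappa_e+\frac{R_g}{x_g}\sum_{g'\in\Gamma^+(g)}x_{g'},\qquad \kappa_e\ge0,\ R_g>0. \tag{1}$$

This is the RC model [5, Eq. (15)] with $\alpha_e=\beta_e=0$ and $\gamma_e=R_g$. It is invariant under scaling all sizes, so we let $u_{\max}$ denote the ratio of the largest to the smallest size. If a fixed gate has only fixed successors, its outgoing edges can be given any positive constant delays.

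Let $\mathscr P$ be the set of timing paths, $\mathscr R=\{power\}\cup\mathscr P$, and $m=|\mathscr R|$. For a cycle time $T$ and a power budget $B$, the usages are $f_P(x)=delay_P(x)/T$ and $f_{power}(x)=power(x)/B$. Set

$$\lambda^*=\min_{x\in X}\max_{r\in\mathscr R}f_r(x),\qquad \rho=\max_{x\in X}\max_{r\in\mathscr R}f_r(x)/\lambda^*.$$

In the lower bounds, $power(x)=\sum_gx_g$ and $B=\max_{x\in X}power(x)$. Thus the power usage is nondecreasing in all sizes and at most 1.

### B. Oracle Algorithms

An *oracle algorithm* sees the resources as a list numbered $1,\dots,m$. In each call it chooses weights $\omega\in\mathbb R^m_{\ge0}$. It receives a minimizer $x\in X$ of $\omega^\intercal f(x)$ together with the whole usage vector $f(x)$. It may use randomness and unlimited computation. In the lower bounds it may even know the netlist and its delay functions, but it is not told which path has which number.

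An algorithm is *symmetric* if any two paths that had equal usages in all earlier answers receive equal weights. Algorithm 2 of [5] is symmetric, and remains so with arbitrary step sizes or momentum terms.

We consider two tasks.

- **Decision:** distinguish $\lambda^*\le1$ from $\lambda^*>1+\epsilon$, where only the oracle knows $X$. This is the task of [5, Lemma 5].
- **Search:** given that $\lambda^*\le1$, find a convex combination of the answers, in the sizes or in their logarithms, with maximum usage at most $1+\epsilon$. Here $X$ may be known.

An algorithm must succeed with probability at least $2/3$ for every numbering and every tie-breaking rule of the oracle. We count its calls in the worst case.

## III. Upper bounds

In this section the usages may be arbitrary posynomials, as they are for RC delays and linear power. If $\bar x$ is the componentwise geometric mean of $x^{(1)},\dots,x^{(k)}$, Hölder's inequality gives

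$$f_r(\bar x)\le\Big(\prod_{t=1}^kf_r(x^{(t)})\Big)^{1/k}\le\frac1k\sum_{t=1}^kf_r(x^{(t)}). \tag{2}$$

The first bound adapts the telescoping argument that Cohen et al. [4] used for John ellipsoids.

**Theorem 1.** *With an exact oracle, both tasks can be solved with $k=\lceil\ln m/\ln(1+\epsilon)\rceil$ calls.*

*Proof.* Let $x^{(t)}$ be the answer to $\omega^{(t)}$, where $\omega^{(1)}_r=1$ and $\omega^{(t+1)}_r=\omega^{(t)}_rf_r(x^{(t)})$. Comparing $x^{(t)}$ with an optimum solution gives $\|\omega^{(t+1)}\|_1\le\lambda^*\|\omega^{(t)}\|_1$. By (2), the number $\Lambda=\max_r(\omega^{(k+1)}_r)^{1/k}$ satisfies

$$\lambda^*\le\max_rf_r(\bar x)\le\Lambda\le m^{1/k}\lambda^*\le(1+\epsilon)\lambda^*.$$

So $\bar x$ solves the search task, and comparing $\Lambda$ with $1+\epsilon$ solves the decision task. □

These weights do not factor over the edges of a path. The weights

$$\omega^{(t)}_r=\exp\Big(\gamma\sum_{t'<t}f_r(x^{(t')})\Big) \tag{3}$$

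do, and the induced edge weights can be computed in linear time [5, Lemma 2]. In [5] the step size $\gamma$ is proportional to $\epsilon$. As in relatively smooth optimization [10], a constant step size turns out to be admissible.

**Theorem 2.** *Let $0<\epsilon\le1$. With the weights (3), $\gamma=1/(9\rho)$, and an oracle with approximation factor $\eta=1+\epsilon/5$, both tasks can be solved with $k=\lceil18\rho\epsilon^{-1}\ln m\rceil$ calls.*

*Proof.* Suppose that $\lambda^*\le1$, with optimum $x^*$. Let $x$ be the answer to $\omega$, and write $f_r=f_r(x)\le\rho$. Comparing $x$ with the geometric mean of $x$ and $x^*$ and using (2), we get $\sum_r\omega_r(f_r-\eta\sqrt{f_r})\le0$.

We have $\gamma(\sqrt{f_r}+\eta)^2\le1$, and $e^a\le1+a+a^2$ for $a\le1$. Hence

$$e^{\gamma(f_r-\eta^2)}\le1+\gamma(f_r-\eta^2)+\gamma(\sqrt{f_r}-\eta)^2=1+2\gamma(f_r-\eta\sqrt{f_r}).$$

The total weight therefore grows by a factor of at most $e^{\gamma\eta^2}$ per call. It follows that each resource has average usage at most $\eta^2+\ln m/(\gamma k)\le1+\epsilon$.

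Consequently, an average above $1+\epsilon$ proves $\lambda^*>1$. If there is none, then $\bar x$ has maximum usage at most $1+\epsilon$ by (2). □

## IV. A matching lower bound

### A. Stages and Locks

In all our constructions the sizable gates have minimum size 1 and are partitioned into *stages* $1,\dots,N$. Let $X_s\subseteq X$ consist of the solutions in which all gates of the stages after $s$ have size 1. We compare the *full instance*, with domain $X=X_N$, and the *truncated instance*, with domain $X_{N-1}$. Their usage functions are the same.

The oracle returns the lexicographically smallest minimizer, comparing later stages first. Let $\mathrm{opt}_s(\omega)$ be the minimizer over $X_s$ chosen by this rule. We say that $\omega$ *locks* a stage if, for every $x\in X$, resetting the gates of that stage to size 1 does not increase $\omega^\intercal f(x)$.

**Observation 3.** *If $s<N$ and $\omega$ locks all stages after $s$, the oracle returns $\mathrm{opt}_s(\omega)$ in both instances.*

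Indeed, resetting these stages turns any minimizer into one in $X_s$, and the tie-breaking rule prefers such minimizers.

We number the resources uniformly at random. To track what an algorithm knows, we use partitions $\Pi_0,\dots,\Pi_N$ of $\mathscr R$ with two properties:

- Each partition refines the preceding one.
- Resources in one class of $\Pi_s$ have the same usage function on $X_s$.

Let $\mathcal I_s$ be the random map that assigns to each number the $\Pi_s$-class of its resource. A query $\omega$ and $\mathcal I_s$ together determine $\mathrm{opt}_s(\omega)$ and its usage vector. We write $\omega(A)$ for the total weight of $A\subseteq\mathscr R$.

**Lemma 4.** *Let $A$ and $A'$ be disjoint nonempty subsets of one class of $\Pi_s$, let $a\ge1$, and let $\omega$ be determined by $\mathcal I_s$. Then*

$$\Pr[\,\omega(A)<a\,\omega(A')\mid\mathcal I_s\,]\le2a|A'|/|A|.$$

*Proof.* Condition also on the set of numbers given to $A\cup A'$. This fixes $W=\omega(A\cup A')$, and the numbers of $A'$ form a uniformly random subset of size $|A'|$. So $\omega(A')$ has expectation at most $W|A'|/|A|$. The event in question is $(1+a)\omega(A')>W$. It is impossible if $W=0$, and otherwise Markov's inequality gives the bound. □

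An algorithm is *stalled for $k$ calls* if, with probability at least $3/4$, it receives the same first $k$ answers in both instances. The two runs use the same numbering and the same random bits.

**Lemma 5.** *Suppose that $\lambda^*\le1$ in the full instance and $\lambda^*>1+\epsilon$ in the truncated one. An algorithm that is stalled for $k$ calls solves neither task with $k$ calls.*

*Proof.* If the answers agree, the verdict is wrong for one of the instances. So the two success probabilities for decision sum to at most $5/4<4/3$. Moreover, answers that agree lie in the box $X_{N-1}$, and so do their convex combinations. Hence search succeeds on the full instance with probability at most $1/4$. In both cases, averaging yields a numbering with success probability below $2/3$. □

### B. The Netlist

The backbone of the netlist is a chain of registers $y_n\to\dots\to y_0$, where $y_0$ is large. Timing forces each $y_i$ to be almost as large as $y_{i-1}$. Only one path benefits from enlarging $y_i$. We hide it among many paths that have the same delay but suffer when $y_i$ grows. These are hidden in the same way among still more paths, and so on for $h$ levels. The outermost level becomes visible only after $y_{i-1}$ has grown.

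*1) Parameters:* Let $0<\delta\le1/9$ and $0<\epsilon\le1$, and let $p\ge1/\delta$ and $h\ge2$ be integers. Put

$$U=2^p,\qquad c=1/U,\qquad n=\Big\lfloor\frac{\ln U}{(1+5\delta)\ln(1+\epsilon)}\Big\rfloor .$$

Let $b$ be the smallest power of two with

$$b\ge48U(p+1)4^{1/\delta}/\delta. \tag{4}$$

Sizable gates range over $[1,2U]$, and fixed gates have size $c$ unless stated otherwise. We use the same symbol for a gate and its size.

*2) Ladders:* A *diamond* consists of a fixed gate that drives two fixed gates, both of which drive a fourth. A *ladder* with $2^a$ paths is a series of $a$ diamonds in which all edges have the same constant delay.

*3) Brakes:* A *brake of strength $\beta$* for a register $z$ is a buffer chain $v_0\to v_1\to\dots\to v_p$. The gate $v_0$ is fixed at size 1 and the others are sizable. The gate $v_p$ drives an input of $z$ and a fixed gate, through which paths continue. We set $R_{v_q}=\beta$ for $q<p$ and $R_{v_p}=\beta/(1+c)$. By (1), the delay from $v_0$ to either successor of $v_p$ is, apart from the constants $\kappa_e$, equal to $\beta(p+1)+\beta\phi$, where

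$$\phi=\sum_{q=1}^p\Big(\frac{v_q}{v_{q-1}}-1\Big)+\Big(\frac{z+c}{(1+c)v_p}-1\Big).$$

If $z$ and all $v_q$ equal 1, then $\phi=0$. If $v_q=2^q$ for all $q$, then $\phi\le p+1$. For arbitrary sizes, $a-1\ge\ln a$ and the concavity of the logarithm give

$$\phi\ge\ln\frac{z+c}{1+c}\ge\frac{\ln z}{1+c}\ge\frac12\ln z. \tag{5}$$

*4) Layers:* Let $y_0$ be a fixed register of size $U$. Layer $i\in\{1,\dots,n\}$ has sizable registers $z_{i,1},\dots,z_{i,h}$ with $R=1$, and we write $y_i=z_{i,h}$. The layer consists of $h+1$ *lines*.

- Line 0 starts at a primary input. It passes through one brake for each $z_{i,\ell}$, $\ell=1,\dots,h$, of strength $\beta_{0,\ell}=\delta\epsilon/(h(p+1))$. A ladder with $(2b)^h$ paths and a primary output follow.
- Line $j$, for $0<j<h$, starts at $z_{i,j}$, which drives an input of $y_{i-1}$ and a fixed gate. From the fixed gate it passes through one brake for each $z_{i,\ell}$, $\ell=j+1,\dots,h$, of strength $\beta_{j,\ell}=\delta2^{j-\ell}/(p+1)$. A ladder with $b^{h-j}$ paths and a primary output follow.
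- Line $h$ is a single edge from $y_i$ to $y_{i-1}$.

Let $P_{i,j}$ be the set of paths that begin at the start of line $j$ of layer $i$. Since paths end at registers, these sets partition $\mathscr P$. For $j<h$, let $F_{i,j}\subseteq P_{i,j}$ be the paths through the ladder. At most $h-j+1$ paths of $P_{i,j}$ end at a register, so

$$|F_{i,0}|=(2b)^h,\qquad |F_{i,j}|=b^{h-j}\ \ (0<j<h),\qquad |P_{i,j}|\le2b^{h-j}\ \ (j>0). \tag{6}$$

*5) Delays:* The *nominal* delay of a path is its delay when $y_0$ and all sizable gates have size 1. A starting register contributes at most $1+c\le1+\delta$ to it, and the brakes contribute at most $\delta$. We make the remaining edges so fast that they contribute at most $\delta$.

Paths with the same last edge have the same nominal delay. We can therefore choose $\kappa_e$ on the last edges so that every path has nominal delay $T_0=1+3\delta$. The cycle time is $T=T_0+\delta\epsilon$.

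A path in $P_{i,j}$ now has delay

$$T_0+H_{i,j}+\sum_\ell\beta_{j,\ell}\,\phi_{i,j,\ell}. \tag{7}$$

The sum runs over the brakes on the path, which for $F_{i,j}$ means all $\ell>j$. Furthermore,

$$H_{i,0}=0,\qquad H_{i,j}=\frac{y_{i-1}+c}{z_{i,j}}-1-c\ \ (0<j<h),\qquad H_{i,h}=\frac{y_{i-1}}{y_i}-1.$$

*6) Stages:* Stage $(i,\ell)$ consists of $z_{i,\ell}$ and the sizable gates of all brakes for it. We identify $(i,\ell)$ with the integer $(i-1)h+\ell$. Thus $(i,0)=(i-1,h)$ and $N=nh$.

**Lemma 6.** *The full instance has $\lambda^*\le1$, and the truncated instance has $\lambda^*>1+\epsilon$.*

*Proof.* Set $y_i=U$, $z_{i,j}=2U$ for $j<h$, and $v_q=2^q$ in all brakes. In (7), line $h$ has delay $T_0$, and the brakes of line 0 add at most $\delta\epsilon$. For $0<j<h$ we have $H_{i,j}\le-1/2$, while the brakes add at most $\delta$. So all delays are at most $T$.

In the truncated instance $y_n=1$. Hence some $i$ satisfies

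$$y_{i-1}/y_i\ge U^{1/n}\ge(1+\epsilon)^{1+5\delta}>1+(1+5\delta)\epsilon.$$

Since $T\le1+4\delta$, line $h$ of this layer has delay greater than $T_0+\delta\epsilon+\epsilon T=(1+\epsilon)T$. □

**Lemma 7.** *A weight vector $\omega$ locks stage $(i,\ell)$ if, for some $0\le j<\ell$,*

$$\beta_{j,\ell}\,\omega(F_{i,j})\ge6U\,\omega(P_{i,\ell}). \tag{8}$$

*Proof.* Reset the stage, and let $z$ be the previous size of $z_{i,\ell}$. By (5) and (7), only the paths in $P_{i,\ell}$ can become slower. Each of them does so by at most $(2U+c)(1-1/z)\le3U\ln z$. Each path in $F_{i,j}$ becomes faster by at least $\frac12\beta_{j,\ell}\ln z$. The power does not increase. □

### C. Progress of an Arbitrary Algorithm

For $0\le j<h$, let $\Pi_{(i,j)}$ have the class $P_{i,j+1}\cup\dots\cup P_{i,h}$ and, for each $i'>i$, one class containing all paths of layer $i'$. All other classes are singletons, as are all classes of $\Pi_N$.

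These partitions are nested. On $X_{(i,j)}$, by (7), every path in the first class has delay $T_0+y_{i-1}-1$, and every path in a later layer has delay $T_0$. So both properties of Section IV-A hold.

By concentrating its weights, an algorithm can occasionally skip stages. We show that this saves only a $\delta$ fraction of the calls.

**Lemma 8.** *Every oracle algorithm is stalled for $\lfloor(1-\delta)nh\rfloor$ calls, provided that*

$$2^{-h}\Big(n+\frac{6U(p+1)n^2h^3}{\delta\epsilon}\Big)\le\frac14. \tag{9}$$

*Proof.* Fix the random bits. We may assume that the algorithm produces a next query after any sequence of answers.

We define an *ideal run*, which has a state that is initially 0. Suppose that $\omega$ is queried in state $(i,j)$ with $0\le j<h$. We call this a call *in layer $i$*. Let $\ell$ be the largest index in $\{j+2,\dots,h\}$ such that (8) fails for the pair $(j+1,\ell)$. If there is no such index, let $\ell=j+1$. The new state is $(i,\ell)$, and the answer is $\mathrm{opt}_{(i,\ell)}(\omega)$ with its usage vector. The run ends in state $N$.

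All paths of the layers $1,\dots,i$ are singletons of $\Pi_{(i,h-1)}$. By induction over the calls, $\mathcal I_{(i,h-1)}$ therefore determines all queries and transitions in these layers. It follows that $\mathcal I_{(i,0)}$ determines the whole run up to its entry into layer $i$, including the last answer.

*Later layers stay locked.* A call in layer $i$ is *faulty* if (8) with $j=0$ fails for some stage $(i',\ell)$ with $i'>i$. Consider the $t$-th query in layer $i$, taken to be zero if it does not exist. It is determined by $\mathcal I_{(i,h-1)}$, and layer $i'$ is one class of $\Pi_{(i,h-1)}$. By Lemma 4, (6) and $b\ge4$, the inequality fails for a given stage with probability at most

$$\frac{12U}{\beta_{0,\ell}}\cdot\frac{2b^{h-1}}{(2b)^h}\le2^{-h}\,\frac{6U(p+1)h}{\delta\epsilon}.$$

There are at most $nh$ pairs $(i,t)$ and at most $nh$ stages. So the second term of (9) bounds the probability that some call is faulty.

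*No layer is crossed quickly.* Fix $i$ and a sequence $0=j_0<j_1<\dots<j_k=h$ with $k\le(1-\delta)h$. Consider an auxiliary run that follows the ideal run until it enters layer $i$. From then on, its $t$-th query $\omega_t$ is answered by $\mathrm{opt}_{(i,j_t)}(\omega_t)$, regardless of (8). Thus $\omega_t$ is determined by $\mathcal I_{(i,j_{t-1})}$.

Put $d_t=j_t-j_{t-1}-1$. If $d_t\ge1$, let $E_t$ be the event that $\omega_t$ violates (8) for the pair $(j_{t-1}+1,j_t)$. Otherwise let $E_t$ be the sure event. In both cases $E_t$ is determined by $\mathcal I_{(i,j_t)}$. For $d_t\ge1$, Lemma 4 together with (6) and (4) gives

$$\Pr[E_t\mid\mathcal I_{(i,j_{t-1})}]\le\frac{24U(p+1)}{\delta}\Big(\frac2b\Big)^{d_t}\le4^{-d_t/\delta}.$$

By successive conditioning, all $E_t$ occur together with probability at most $4^{-(h-k)/\delta}\le4^{-h}$.

If the states of the ideal run in layer $i$ are $(i,j_0),\dots,(i,j_k)$, then it coincides with the auxiliary run, and all $E_t$ occur. There are fewer than $2^h$ sequences. Hence the probability that some layer takes at most $(1-\delta)h$ calls is at most $n2^{-h}$.

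By (9), with probability at least $3/4$ the ideal run has no faulty call and makes more than $(1-\delta)nh$ calls. In that case every query locks all stages after the new state, by Lemma 7. Every call but the last leads to a state below $N$. By Observation 3 and induction, both instances give the ideal answers to all these calls. □

**Theorem 9.** *For every $\delta_0\in(0,1)$ there is a constant $C$ with the following property. Let $0<\epsilon\le1$ and $m\ge(2/\epsilon)^C$. For either task, every randomized oracle algorithm needs more than*

$$(1-\delta_0)\,\frac{\ln m}{\ln(1+\epsilon)}$$

*calls on RC netlists with at most $m$ resources and $u_{\max},\rho,\hat U\le C$. The netlists contain sizable registers with $\mathcal O(\log m)$ inputs.*

*Proof.* Put $\delta=\delta_0/9$. By (4), $\ln(4b)=\ln U+\mathcal O(\log p)$ for fixed $\delta$. So we can fix $p\ge1/\delta$ such that $\ln U\ge(1-\delta)\ln(4b)$.

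We have $u_{\max}\le2U^2$ and $\hat U\le2U$. No term of (1) varies by more than a factor $4U^2$ over $X$, so $\rho\le4U^2$. Each register has at most $2h$ inputs.

Since $p\le\ln U/\ln(1+\epsilon)\le p/\epsilon$, we have

$$(1-6\delta)\frac{\ln U}{\ln(1+\epsilon)}\le n\le\frac p\epsilon.$$

Let $h=\lfloor\ln m/\ln(4b)\rfloor$. If $C$ is large enough in terms of $\delta$, then (9) holds and $h\ge(1-\delta)\ln m/\ln(4b)$.

Each layer has at most $2(2b)^h$ paths, and (9) implies $4n\le2^h$. So there are at most $(4b)^h\le m$ resources. By Lemmas 5, 6 and 8, the number of calls must exceed

$$(1-\delta)nh\ge(1-\delta)^3(1-6\delta)\frac{\ln m}{\ln(1+\epsilon)}\ge(1-\delta_0)\frac{\ln m}{\ln(1+\epsilon)}.\qquad\square$$

## V. Netlists of bounded degree

The netlists of Section IV have registers of large fan-in and widely varying edge delays. In contrast, [5, Section III-G] obtains constant technology parameters from bounded degrees and bounded edge delays. We show that the dependence on $m$ persists in that setting, even without registers.

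Paths no longer end where they meet a sizable gate. They continue through it and benefit from its size, so they must be hidden as well.

### A. Combinational Netlists

Let $n,h,D\ge1$ be integers and let $b\ge4$ be a power of two, with $h\log_2b\le D$ and $\log_2n\le D$. Put $\Delta=1/(4n)$, and let $M$ be the smallest power of two with $M\ge4nbD$.

Fixed gates have size 1, sizable gates range over $[1,2]$, and $R_g=1$ unless stated otherwise. We choose the $\kappa_e$ so that every edge has delay 5 when all sizes are 1. The *excess* of a path is its delay minus five times its number of edges.

Stages are indexed as before. Stage $s=(i,\ell)$ has gates $x_{s,1},\dots,x_{s,D}$, and we define

$$\mathrm{load}_s=\sum_{q=1}^D(x_{s,q}-1),\qquad \mathrm{gain}_s=\sum_{q=1}^D(1-1/x_{s,q})\le\mathrm{load}_s.$$

*1) Blocks:* The *drive block* of stage $s=(i,\ell)$ is a chain of $2D$ gates. Its gate number $2q$ is $x_{s,q}$, and the odd gates are fixed. The sizable gates have $R=4$ if $\ell<h$, and $R=2$ if $\ell=h$. A *tail* of fixed gates leads from the block to a primary output.

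A *load block* of strength $\beta\le1$ for stage $s$ is a chain of $2D$ fixed gates. Its gate number $2q-1$ has $R=\beta$ and additionally drives $x_{s,q}$. Paths that take one of these additional edges are the *cross paths* of the block. The last gate of the block additionally drives a ladder with $M$ paths that leads to a primary output. Paths through this ladder are the *exit paths* of the block. We choose the length of the tails so that the cross paths and exit paths of a block have equally many edges.

*2) Layers:* Layer $i$ has a *trunk*, which starts at a primary input. It passes through a load block of strength 1 for stage $(i,0)$ and then through $h-1$ ladders with $b$ paths each. For $i=1$ we replace this block by a plain chain in which $D$ edges have the additional delay $\Delta$, and we put $\mathrm{load}_{(1,0)}=D\Delta$.

- Line $j\in\{1,\dots,h\}$ leaves the trunk after $h-j$ ladders. If $j<h$, it first passes through a load block of strength 1 for stage $(i,j+1)$. It continues through a padding chain, the drive block of stage $(i,j)$, and its tail.
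- Line 0 starts at its own primary input. It passes through a load block of strength $1/(4n)$ for stage $(i,1)$, a padding chain, and a ladder with $Mb^{h-1}$ paths, and ends at a primary output.

Paths that follow a line to its end are *main paths*. A drive block leads only to its tail, so the netlist is acyclic and every other path is a cross path or an exit path.

Since $\log M=\mathcal O(D)$, we can pad so that all main paths have the same number $K=\mathcal O(D)$ of edges, which is at least $D$ more than any other path has. Set $T=5K+2D\Delta^2$. Fan-in and fan-out are at most 3, all edge delays lie in $[3,6]$, and there are $2^{\mathcal O(D)}$ paths.

A main path of line $j$ in layer $i$ has excess

$$\begin{aligned}
&\mathrm{load}_{(i,1)}/(4n)&&(j=0),\\
&\mathrm{load}_{(i,0)}+\mathrm{load}_{(i,j+1)}+\mathrm{load}_{(i,j)}-4\,\mathrm{gain}_{(i,j)}&&(0<j<h),\\
&\mathrm{load}_{(i,0)}+\mathrm{load}_{(i,h)}-2\,\mathrm{gain}_{(i,h)}&&(j=h).
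\end{aligned}\tag{10}$$

**Lemma 10.** *On this netlist every symmetric algorithm is stalled for $N-1$ calls. If $b\ge96N^2$, so is every oracle algorithm.*

*Proof.* With stage $s=(i,\ell)$ we associate at most three triples $(A,A',\beta)$:

- the main paths of line $\ell-1$, the main paths of line $\ell$, and the strength of the load block for $s$ in line $\ell-1$;
- for each of the at most two load blocks for $s$, its exit paths, its cross paths, and its strength.

By construction, every triple satisfies $\beta|A|\ge b|A'|$.

If $s\ge2$, all paths in $A\cup A'$ have the same delay on $X_{s-2}$. For main paths this follows from (10). For exit and cross paths it holds whenever the gates of stage $s$ have size 1.

Resetting stage $s$ slows only the paths in its sets $A'$, each by at most $4\,\mathrm{load}_s$. It speeds up each path in a set $A$ by $\beta\,\mathrm{load}_s$, and these sets are disjoint. So the stage is locked if all its triples satisfy

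$$\beta\,\omega(A)\ge4\,\omega(A'). \tag{11}$$

Fix the random bits, and consider the run in which the $t$-th query is answered by $\mathrm{opt}_t$, for $t<N$. By Observation 3 it suffices that the $t$-th query satisfies (11) for all stages $s>t$. For these stages, all earlier answers lie in $X_{t-1}\subseteq X_{s-2}$.

A symmetric algorithm therefore uses constant weights on $A\cup A'$, and (11) follows from $b\ge4$.

For a general algorithm, let $\Pi_s$ group the resources by their usage functions on $X_s$. The $t$-th query is determined by $\mathcal I_{t-1}$, and $A\cup A'$ lies in one class of $\Pi_{t-1}$. By Lemma 4, (11) fails with probability at most $8/b$. There are at most $3N^2$ combinations of a call and a triple, so the total failure probability is at most $24N^2/b\le1/4$. □

**Theorem 11.** *There are constants $\epsilon_0,C>0$ such that the following holds for $0<\epsilon\le\epsilon_0$ and $m\ge\epsilon^{-C}$. Consider combinational RC netlists with at most $m$ resources, fan-in and fan-out at most 3, sizes in $[1,2]$, and edge delays in $[3,6]$. For either task, symmetric algorithms need $\Omega(\epsilon^{-1/2}\log m)$ calls. Arbitrary randomized oracle algorithms need*

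$$\Omega\Big(\frac{\epsilon^{-1/2}\log m}{\log(\epsilon^{-1}\log m)}\Big)$$

*calls.*

*Proof.* Give every sizable gate size $1+\Delta$. The three expressions in (10) become

$$D\Delta^2,\qquad D\Delta\Big(3-\frac4{1+\Delta}\Big)\le0,\qquad\frac{2D\Delta^2}{1+\Delta}.$$

Every other path has excess at most $3D\Delta$ and at most $K-D$ edges. So the full instance has $\lambda^*\le1$.

For any solution, line $h$ of layer $i$ has excess at least $\mathrm{load}_{(i,0)}-\mathrm{load}_{(i,h)}$. In the truncated instance these differences sum to $D\Delta$, so one of them is at least $D\Delta/n=4D\Delta^2$. Since $T=\mathcal O(D)$, this gives $\lambda^*\ge1+c_0/n^2$ for an absolute constant $c_0>0$.

Choose $n$ maximal with $c_0/n^2>\epsilon$. Choose $D=\Theta(\log m)$ small enough that there are at most $m$ resources. For symmetric algorithms let $b=4$. Otherwise let $b$ be the smallest power of two with $b\ge96n^2D^2$. In both cases put $h=\lfloor D/\log_2b\rfloor$. If $C$ is large enough, then $h\ge1$ and $\log_2n\le D$. By Lemmas 5 and 10, at least $N=nh$ calls are needed. □

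### B. Nonuniform Edge Delays

If edge delays may differ widely, the construction can be compressed. The first statement below shows that the factor linear in the netlist size in the final estimate of [5, Section III-F] is unavoidable for symmetric algorithms.

**Theorem 12.** *Consider symmetric algorithms for either task on RC netlists with fan-in and fan-out at most 3 and sizes in $[1,2]$.*

*(a) For a sufficiently small constant $\epsilon$, they need $\Omega(\nu)$ calls on combinational netlists with at most $\nu$ gates.*

*(b) If sizable registers are allowed, they need $\Omega(\epsilon^{-1}\log m)$ calls on netlists with at most $m$ resources, for all sufficiently small $\epsilon$ and $m\ge\epsilon^{-C}$, where $C$ is a constant.*

*Proof.* Take $D=1$, $b=4$, and any $h\ge2$. Give the edges of ladders and tails a common delay so small that they contribute at most 1 to any path. Pad with single edges so that all main paths have the same nominal delay $T_0=\mathcal O(1)$, which exceeds that of every other path by at least 5. Measure excess relative to the nominal delay. Then (10), Lemma 10 and the estimates of $\lambda^*$ remain valid with $T_0$ in place of $5K$.

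For $n=1$ the netlist has $\mathcal O(h)$ gates and forces $h$ calls. This proves (a).

For (b), set $\Delta=1/4$, but keep the strength $1/(4n)$ in line 0. Make the single gate $y_i$ of stage $(i,h)$ a register with $R=1$, and add a fixed register $y_0$ of size $5/4$. Replace line $h$ of layer $i$ by one edge $y_i\to y_{i-1}$ of nominal delay $T_0$.

This edge has excess $y_{i-1}/y_i-1$. The excess equals $\mathrm{load}_{(i,0)}$ if $y_i=1$, and it grows by at most $2\,\mathrm{load}_{(i,h)}$ when $y_i$ is reset. Cross paths into $y_i$ now end there. Resetting $y_i$ does not slow them, so they need no triples. The proof of Lemma 10 is otherwise unchanged.

Giving all sizable gates size $5/4$ meets the cycle time $T=T_0+1/(16n)$. If $y_n=1$, some edge $y_i\to y_{i-1}$ has excess at least $(5/4)^{1/n}-1\ge1/(5n)$. So the truncated instance has $\lambda^*\ge1+\Omega(1/n)$, and we can take $n=\Theta(1/\epsilon)$.

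There are $\mathcal O(n^24^h)$ resources, so $h=\lfloor\frac14\log_2m\rfloor$ is admissible if $C$ is large. Lemmas 5 and 10 give the bound $nh$. □

## VI. Conclusion

For RC gate sizing with sizable registers and sufficiently many paths, black-box resource sharing needs $\ln m/\ln(1+\epsilon)$ oracle calls, up to a factor that tends to 1 as the permitted size range grows. Within this model, the iteration bound of [5] can thus be improved by one factor of $1/\epsilon$ and no further.

For combinational netlists and fixed small $\epsilon$, symmetric algorithms need $\Theta(\log m)$ calls. We have not determined the dependence on $\epsilon$ in that case: our bounds leave a gap between $\epsilon^{-1/2}$ and $\epsilon^{-1}$.

## References

[1] J.M. Aguirre and D.M. Ostrovskii: "Entropy-Smooth Convex Optimization Cannot Be Accelerated", arXiv:2607.27476, 2026.

[2] D. Blankenburg: "Resource Sharing Revisited: Local Weak Duality and Optimal Convergence", ESA 2022, 20:1–20:14.

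[3] C.-P. Chen, C.C.N. Chu and D.F. Wong: "Fast and Exact Simultaneous Gate and Wire Sizing by Lagrangian Relaxation", IEEE TCAD 18(7), 1999, 1014–1025.

[4] M.B. Cohen, B. Cousins, Y.T. Lee and X. Yang: "A Near-Optimal Algorithm for Approximating the John Ellipsoid", COLT 2019, arXiv:1905.11580.

[5] S. Daboul, N. Hähnle, S. Held and U. Schorr: "Provably Fast and Near-Optimum Gate Sizing", IEEE TCAD 37(12), 2018, 3163–3176.

[6] J.P. Fishburn and A.E. Dunlop: "TILOS: A Posynomial Programming Approach to Transistor Sizing", ICCAD 1985, 326–328.

[7] N. Hähnle: "Time-Cost Tradeoff and Steiner Tree Packing with Multiplicative Weights", Technical report no. 1511115, Research Institute for Discrete Mathematics, University of Bonn, 2015.

[8] P. Klein and N.E. Young: "On the Number of Iterations for Dantzig–Wolfe Optimization and Packing-Covering Approximation Algorithms", SIAM J. Computing 44(4), 2015, 1154–1172.

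[9] F. Kuhn, T. Moscibroda and R. Wattenhofer: "Local Computation: Lower and Upper Bounds", J. ACM 63(2), 2016, Article 17.

[10] H. Lu, R.M. Freund and Y. Nesterov: "Relatively Smooth Convex Optimization by First-Order Methods, and Applications", SIAM J. Optimization 28(1), 2018, 333–354.

[11] D. Müller, K. Radke and J. Vygen: "Faster Min-Max Resource Sharing in Theory and Practice", Math. Progr. Computation 3(1), 2011, 1–35.

[12] A.S. Nemirovski and D.B. Yudin: "Problem Complexity and Method Efficiency in Optimization", Wiley, 1983.

[13] B. Woodworth and N. Srebro: "Tight Complexity Bounds for Optimizing Composite Objectives", NIPS 2016.
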